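# Optimal Segmentation with Large Structured HMMs: Linear in the Size, Doubly Exponential in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of segmentation with Hidden Markov Models (HMMs) whose hidden state is a tree, a model used to annotate the genomes of related cell types jointly. Exact posterior decoding by forward-backward takes time exponential in the number $D$ of cell types, and the variational approximations used in its place carry no guarantee.

We show that if the emission matrices have full column rank and overlapping columns, then sequences of length $N$ can be labeled with an error rate within $\epsilon$ of the Bayes optimum in time $DN\cdot\exp\exp(O(\epsilon^{-8}))$. The tree and the transition probabilities are arbitrary. We then show that a double exponential is inherent: if learning parity with noise is subexponentially hard, no algorithm reaches this accuracy in time $(DN)^{\exp(o(\epsilon^{-1/4}))}$. Under that assumption, the best excess error attainable in polynomial time is $(\log\log DN)^{-\Theta(1)}$.

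## 1 Introduction

In this paper we study the final step of comparative chromatin analysis, which assigns a hidden state to every position of the genome in every cell type. Biesinger et al. [1] model such data by one Markov chain per cell type, with each chain driven by the chain of its parent in a known tree.

Zhang, Song, Chen and Chaudhuri [2] pose two tasks for this model: estimate the parameters, and then infer the most likely state at each position. For the first task they give a spectral algorithm that avoids the exponential cost in $D$ on shallow trees. To our knowledge the second task has had no comparable guarantee. Once the tree is unrolled along the genome, the graphical model has treewidth of order $D$, even for a star. Knowing the parameters therefore does not make exact decoding feasible.

Here we show that decoding has a linear-time approximation scheme on every tree, with no mixing, positivity or rank condition on the transitions. The reason is that a bounded number of cell types and positions carry almost all the information about a typical hidden state. The proof has three ingredients. *Tiling* cuts the unrolled model into pieces with small boundaries, whatever the degrees in the tree. *Noise tilting* turns the value of distant observations into a change of entropy. *Random cuts* accumulate this change over many scales, until it would exceed what a boundary can carry.

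The running time is doubly exponential in a power of $1/\epsilon$. Our second result is that this is the true form of the complexity. We construct models with a constant number of states per node in which a secret of about $\sqrt{DN}$ bits unlocks a $1/\mathrm{polylog}(DN)$ fraction of all hidden states. The observations determine the secret, but only through noisy parities.

### 1.1 Related Work

Guarantees for approximate inference in coupled chains typically require fast mixing or weak interactions [3, 4]. Golowich et al. [5] prove filter stability from a condition on the emissions alone, but for the joint state of $D$ chains their constant can be exponentially small in $D$. Rebeschini and van Handel [6] show that posteriors can depend on arbitrarily distant states when the observations have a symmetry. They conjecture that breaking the symmetry prevents this.

Our upper bound is an information-theoretic relative of the Imry–Ma argument, which Aizenman and Wehr [7] made rigorous. For general planar spin systems with Gaussian disorder, Dario et al. [8] bound the effect of the boundary on spatial averages by an inverse power of $\log\log L$ in a box of side $L$. Our multiscale cut follows an idea of Leighton and Shor [9], which Ding and Wirth [10] used for the random field Ising model. Lemma 4 is in the spirit of Chayes et al. [11]. Differentiating entropy in the noise level is standard in coding theory [12]. Our rule for unknown transitions is the universal denoiser of Weissman et al. [13]; what is new is a context size that works for all models.

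Mossel and Roch [14] used noisy parity to show that *learning* singular HMMs is hard. Our lower bound concerns *decoding*, with known parameters and full-rank emissions at every node. It borrows masking from leakage-resilient circuits [15, 16], a percolation argument familiar from surface codes [17], and the fat-tree layout [18].

## 2 The Model

**Probabilistic Model.** An HMM with tree-structured hidden state (THS-HMM) consists of a rooted tree $G$ with node set $V$ of size $D$, hidden states $z^u_t\in[m]$, and observations $x^u_t\in[n]$, for $u\in V$ and $t\in[N]$. Write $\pi(u)$ for the parent of $u$. The parameters are the initial distributions $P(z_1^u\mid z_1^{\pi(u)})$, the transitions $P(z^u_{t+1}\mid z^u_t,z^{\pi(u)}_{t+1})$, and the $n\times m$ emission matrices $O^u=P(x^u_t\mid z^u_t)$. They may depend on $u$ but not on $t$. The observations are independent given the hidden states.

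A *site* is a pair $i=(u,t)$ in $\Lambda=V\times[N]$. For $B\subseteq\Lambda$ we write $x_B$ and $z_B$ for the variables in $B$.

**Segmentation.** A decoder maps $x=x_\Lambda$ to labels $\hat z_i$. Its risk is
$$R(\hat z)=\frac1{DN}\sum_{i\in\Lambda}P(\hat z_i\ne z_i).$$
Posterior decoding, $\hat z_i=\arg\max_z P(z_i=z\mid x)$, minimizes every term. We call its risk $R^*$, and we call a decoder *$\epsilon$-optimal* if its risk is at most $R^*+\epsilon$.

Logarithms are natural, and $\lambda=\log(em)$. Total variation distance is $d_{TV}$. Arithmetic operations and random draws have unit cost.

## 3 Algorithm

The naive approach runs forward-backward on $m^D$ states. A natural alternative is to decode small pieces of the model separately. A simple argument, which integrates entropy over the noise level, justifies this at *most* noise levels. It says nothing about the noise level of the data, and our lower bound shows that exceptional levels do behave differently. The following three ideas handle every level.

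**Tiling.** Fix $K\ge1$ and let $L=4^K$. Remove a set $Q$ of at most $D/L$ nodes so that every remaining component has at most $L$ nodes (Lemma 1). For each $y\in Q$, greedily pack the components hanging below $y$ into groups of at most $2L$ nodes, all but one of which have at least $L$ nodes. The component of the root, if there is one, is its own group. Each node of $Q$ is also its own group.

Split $[N]$ into intervals of length $L$, merging any remainder into the last interval. If $N<L$, use one interval. A *tile* is the product of a group and an interval. It has at most $4L^2$ sites, and $B(i)$ denotes the tile containing $i$.

**Noise Tilting.** In the analysis, we make the observations slightly sharper on one side of a cut through a tile and slightly noisier on the other. If distant observations help to predict the tile, this lowers its entropy by a first-order amount, up to an error proportional to the size of the cut. On the other hand, a tilt with a random sign changes the expected entropy only at second order.

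**Random Cuts.** At one scale these two estimates are compatible. We therefore move the cut randomly at $K$ scales. The first-order gains add up, while the size of the cut grows by only a constant factor. This forces the value of distant observations to be small.

### 3.1 The Full Algorithm

**Algorithm 1 (Tiled decoding).** Construct the tiles, and label each site $i=(u,t)$ by one of two rules.

**(a) Known parameters.** Simulate $M$ independent copies of $(z,x)$, shared by all sites. Among the copies whose observations agree with the data on $B(i)$, output the most frequent value of $z_i$.

**(b) Steady state, with only estimates $\hat O^u$ known.** Let $y=x_{B(i)\setminus i}$. Consider the tiles with the same group as $B(i)$, omitting the last interval. Let $g_y\in\mathbb R^n$ count the symbols seen at the site corresponding to $i$, over those tiles whose other observations equal $y$. Output
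$$\arg\max_z\ \hat O^u_{x_i,z}\,\big((\hat O^u)^\dagger g_y\big)_z .$$
Sites in the last interval are labeled arbitrarily.

### 3.2 Locality beyond HMMs with Tree-structured Hidden States

Call $(u,t)$ and $(v,t')$ *adjacent* if $|t-t'|\le1$ and $u,v$ are equal or are neighbors in $G$. The proof of Theorem 1 uses one property of the hidden states: their law is a product of nonnegative factors, each depending on pairwise adjacent sites. It therefore also covers position-dependent transitions and undirected models with hard constraints.

### 3.3 Performance Guarantees

Both of our conditions concern single nodes.

**Assumption 1 (Rank).** For all $u$, the $m$-th singular value of $O^u$ is at least $\sigma>0$.

**Assumption 2 (Overlap).** For all $u$, there is a probability vector $q^u$ with $O^u_{a,z}\ge\alpha q^u_a$ for all $a,z$, where $\alpha>0$.

Assumption 1 is part of the node-wise rank condition of [2]. Assumption 2 holds if one symbol, such as "no marks detected", has probability at least $\alpha$ in every state.

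**Theorem 1 (Locality).** *Under Assumptions 1 and 2, for every tree, every $N$ and every $K$,*
$$\frac1{DN}\sum_{i\in\Lambda}\mathbb E\,d_{TV}\big(P(z_i\mid x),P(z_i\mid x_{B(i)})\big)\le\frac{20\sqrt{m\lambda}}{\sigma\,\alpha^{1/4}K^{1/8}}.$$

**Theorem 2 (Approximation scheme).** *Suppose Assumptions 1 and 2 hold. For $\epsilon\in(0,1)$, set*
$$K=\Big\lceil\frac{40^8(m\lambda)^4}{\sigma^8\alpha^2\epsilon^8}\Big\rceil,\qquad M=\Big\lceil\frac{48^2\,m\lambda\,n^{4L^2}}{\sigma^2\epsilon^2}\Big\rceil .$$

*(a) Rule (a) is $\epsilon$-optimal.*

*(b) Rule (b) is $\epsilon$-optimal if the model is stationary, $N\ge(M+1)L$, and $\|\hat O^u-O^u\|\le\epsilon\sigma^2/(80n)$ in operator norm for all $u$. The estimates may depend on the data.*

*For fixed $m,n,\sigma,\alpha$, both rules take time $DN\cdot\exp\exp(O(\epsilon^{-8}))$.*

The length required in (b) depends neither on $D$ nor on a mixing time. Under its own conditions, the algorithm of [2] supplies such estimates, up to relabeling the states at each node. Combining the two algorithms gives a guarantee from data to segmentation, with the failure probability of the estimates added to the risk.

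## 4 Lower Bounds

We use the subexponential form of the learning parity with noise (LPN) assumption [19], with linearly many samples. The best known algorithms in this regime take exponential time.

**Assumption 3 (LPN).** Let $A\in\mathbb F_2^{128k\times k}$, $\theta\in\mathbb F_2^k$ and $b\in\mathbb F_2^{128k}$ be uniform, and let $e$ have independent Bernoulli$(1/10)$ entries. For some $c_0>0$, no randomized algorithm with running time $2^{k^{c_0}}$ distinguishes $(A,A\theta+e)$ from $(A,b)$ with advantage $1/10$ for infinitely many $k$.

**Theorem 3 (Hardness).** *There are absolute constants $m,n,\sigma,\alpha,c>0$ such that the following hold for THS-HMMs satisfying Assumptions 1 and 2 with these constants.*

*(a) For every small $\epsilon$, there is a model with no $\epsilon$-optimal decoder in which each label depends on a fixed set of at most $\exp(c\epsilon^{-1/4})$ observations.*

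*(b) Under Assumption 3, no randomized algorithm that is given the parameters, $x$ and $\epsilon$ is $\epsilon$-optimal in time $(DN)^{\exp(o(\epsilon^{-1/4}))}$.*

**Corollary 1.** *For this class, polynomial time suffices for risk $R^*+O((\log\log DN)^{-1/8})$. Under Assumption 3, it does not suffice for risk $R^*+o((\log\log DN)^{-4})$.*

These results determine the form of the complexity, but the exponents $8$ and $1/4$ do not match. The constants in Theorem 2 are far too large for practical use. Our hard trees are deep, so a better dependence on $\epsilon$ remains possible at bounded depth. We also do not know whether Assumption 2 can be removed.

## A Additional Notations

For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ that have a neighbor in $U$. A set $S\subseteq\Lambda$ *cuts off* $X\subseteq\Lambda$ if, whenever a site of $X$ is adjacent to a site outside $X$, at least one of the two lies in $S$. By the factorization in Section 3.2, $z_X$ and $z_{\Lambda\setminus X}$ are then independent given $z_S$.

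We drop the node index from $O$ and $q$. For $|s|\le\alpha/2$, the *tilted* emission matrix is
$$O_s=O+s(O-q\mathbf 1^\top).$$
It is stochastic and satisfies $O/2\le O_s\le3O/2$ entrywise. For $s'<s$, an output of $O_{s'}$ can be simulated from an output of $O_s$: keep it with probability $(1+s')/(1+s)$, and otherwise redraw it from $q$.

Fix a tile $B$. For $s\in[-\alpha/2,\alpha/2]^B$, let $F(s)$ be the entropy of the observations in $B$ when each site $i$ uses $O_{s_i}$.

For a distribution $p\ge\alpha q$, put
$$\phi(p)=\sum_a p_a\log p_a-\sum_a q_a\log p_a .$$
Both terms are convex. If $Y$ is independent of $x_i$ given $z_i$, define $\Phi_i(Y)=\mathbb E\,\phi\big(O\,P(z_i\mid Y)\big)$. Jensen's inequality gives
$$\Phi_i(Y')\le\Phi_i(Y)\quad\text{whenever $Y'$ can be simulated from $Y$.}\tag{1}$$
Entropy is at most cross-entropy, so $H(p+s(p-q))\le H(p)-s\phi(p)$ for either sign of $s$. Hence
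$$\text{tilting site $i$ from $0$ to $s_i$ changes $H(x_i\mid Y)$ by at most }-s_i\Phi_i(Y).\tag{2}$$
Finally, for $i\in B$ let $\Delta_i=\Phi_i(x_{\Lambda\setminus i})-\Phi_i(x_{B\setminus i})$, which is nonnegative by (1).

## B Main Lemmas

### B.1 Tiling Lemmas

**Lemma 1.** *Let $r\ge1$. From a forest on $v$ nodes one can remove at most $v/r$ nodes so that all remaining components have at most $r$ nodes.*

*Proof.* Root each tree. Repeatedly choose a deepest node whose current subtree has more than $r$ nodes. Remove this node and set its subtree aside. Each round disposes of more than $r$ nodes. ∎

**Lemma 2.** *The groups $U$ outside $Q$ satisfy $\sum_U|\partial U|\le3D/L$.*

*Proof.* At most $D/L+|Q|$ groups hang below a node of $Q$, and each hangs below exactly one. Every other element of $\partial U$ is a node of $Q$ whose parent lies in $U$. These contribute at most $|Q|$ in total. ∎

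### B.2 Tilting Lemmas

**Lemma 3.** *For $i\in B$, $\ \mathbb E\,d_{TV}\big(P(z_i\mid x),P(z_i\mid x_B)\big)\le\sqrt{2m\Delta_i}/\sigma$.*

*Proof.* Let $\mu=P(z_i\mid x_{\Lambda\setminus i})$ and $\nu=P(z_i\mid x_{B\setminus i})$, so that $\nu=\mathbb E[\mu\mid x_{B\setminus i}]$. The first term of $\phi$ contributes $\mathbb E\,\mathrm{KL}(O\mu\|O\nu)$ to $\Delta_i$, and the second contributes a nonnegative amount. By Pinsker's inequality and Assumption 1,
$$\Delta_i\ge\tfrac12\mathbb E\|O(\mu-\nu)\|_1^2\ge\frac{2\sigma^2}{m}\,\mathbb E\,d_{TV}(\mu,\nu)^2 .$$
The joint laws of $(z_i,x_i)$ under the priors $\mu$ and $\nu$ are at distance $d_{TV}(\mu,\nu)$. The expected distance between their conditional laws given $x_i$ is at most twice this. ∎

**Lemma 4.** *Let $A\subseteq B$, and let $\zeta$ be a uniform sign. If both $s\pm r\mathbf 1_A$ lie in $[-\alpha/2,\alpha/2]^B$, then*
$$\mathbb E\,F(s+\zeta r\mathbf 1_A)\ge F(s)-\frac{5\lambda}{2\alpha}r^2|A|^{3/2}.$$

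*Proof.* It suffices to show that $F''\ge-5\lambda|A|^{3/2}/\alpha$ at every admissible $s$, where derivatives are in the direction $\mathbf 1_A$. In this proof, $x$ denotes the tilted observations on $B$. Define
$$\xi_i=\frac{O(x_i\mid z_i)-q(x_i)}{O_{s_i}(x_i\mid z_i)},\qquad \Xi_i=\sum_{j\in A\setminus i}\xi_j .$$
Given $z$, the $\xi_i$ are independent and have mean zero. Their second moments are at most $2\big(\sum_a q_a^2/O_{a,z_i}-1\big)\le2/\alpha$. Differentiating the entropy twice gives
$$F''=-\mathbb E\Big(\mathbb E\Big[\sum_{i\in A}\xi_i\,\Big|\,x\Big]\Big)^2-\sum_{i\in A}\mathbb E\big[\xi_i\Xi_i\log P(x)\big].$$
The first term is at least $-2|A|/\alpha$. For the second, Bayes' rule gives
$$\log P(x)=\log P(x_{-i})+\log O_{s_i}(x_i\mid z_i)+Y_i,$$
where $Y_i=\log P(z_i\mid x_{-i})-\log P(z_i\mid x)$. The first summand contributes zero, as we see by integrating over $x_i$ given $(z,x_{-i})$. The second contributes zero, by integrating over $x_{-i}$ given $(z,x_i)$.

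The function $y\mapsto\log^2(ey)$ is concave and increasing on $[1,\infty)$. Hence $\sum_z\mu_z\log^2\mu_z\le\lambda^2$ for every distribution $\mu$ on $[m]$. Since $Y_i$ is a difference of two nonpositive terms, $\mathbb EY_i^2\le2\lambda^2$. Also $\mathbb E\xi_i^2\Xi_i^2\le4|A|/\alpha^2$. By Cauchy–Schwarz,
$$F''\ge-2|A|/\alpha-2\sqrt2\,\lambda|A|^{3/2}/\alpha\ge-5\lambda|A|^{3/2}/\alpha .\qquad∎$$

**Lemma 5.** *Suppose $S$ cuts off $X\subseteq B$, with $s\ge0$ on $X$ and $s\le0$ on $B\setminus X$. Write $s_i^+=\max(s_i,0)$. Then*
$$F(s)-F(0)\le\lambda|S|-\sum_{i\in B}s_i\Phi_i(x_{B\setminus i})-\sum_{i\in B}s_i^+\Delta_i .$$

*Proof.* First tilt the sites of $B\setminus X$, one at a time. When $i$ is tilted, the other current observations $Y$ in $B$ can be simulated from $x_{B\setminus i}$. By the chain rule, (2) and (1), the entropy changes by at most $|s_i|\Phi_i(Y)\le-s_i\Phi_i(x_{B\setminus i})$.

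Next condition on $z_S$, which does not increase the entropy, and tilt the sites of $X$ one at a time. When $i$ is tilted, let $Y$ consist of $z_S$ and the other current observations in $B$. Because $S$ cuts off $X$, we have $P(z_i\mid Y)=P(z_i\mid Y,z_{\Lambda\setminus X})$. All tilts in $X$ are nonnegative, so $x_{\Lambda\setminus i}$ can be simulated from $(Y,z_{\Lambda\setminus X})$. The conditional entropy therefore changes by at most
$$-s_i\Phi_i(x_{\Lambda\setminus i})=-s_i\Phi_i(x_{B\setminus i})-s_i\Delta_i .$$
Finally, removing the conditioning adds at most $|S|\log m$. ∎

### B.3 Random Cut Lemma

**Lemma 6.** *Let $B=U\times I$ with $|I|\ge L$, and suppose $\sqrt\alpha K^{1/4}\ge1$. There is a set $U'\subseteq U$ with $|U\setminus U'|\le4|U|/(3K)$ such that*
$$\sum_{i\in U'\times I}\Delta_i\le\frac{12\lambda|I|}{\sqrt\alpha K^{1/4}}\big(10|U|+L|\partial U|\big).$$

*Proof.* For $j=1,\dots,K$, let $\ell_j=4^{K-j}$ and $r_j=\beta/\ell_j$, where $\beta=\sqrt\alpha K^{-3/4}/3$. Put $\ell=\sum_j\ell_j$. Then $2\ell+2\le L$ and $\sum_jr_j\le4\beta/3\le\alpha/2$.

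By Lemma 1 there are sets $\emptyset=R_0\subseteq\dots\subseteq R_K\subseteq U$ with $|R_j\setminus R_{j-1}|\le|U|/(K\ell_j)$, such that the components of $U\setminus R_j$ have at most $K\ell_j$ nodes. Let $U'=U\setminus R_K$.

*1. Construction.* Fix an integer $t_0$, and set $c_0(u)=t_0$ for all $u\in U$. At level $j$, each component $C$ of $U\setminus R_j$ has a common value $c_{j-1}$. Draw an independent uniform sign $\zeta_{j,C}$. Add the tilt $\zeta_{j,C}\,r_j$ on the block
$$(C\cap U')\times\big([c_{j-1}-\ell_j,\ c_{j-1}+\ell_j)\cap I\big),$$
and set $c_j=c_{j-1}-\zeta_{j,C}\ell_j$ on $C$. Let $s$ be the total tilt, and let $c(u)$ be the last value defined at $u$.

Each block is determined before its sign is drawn, so $\mathbb Es_i=0$. Applying Lemma 4 block by block gives
$$F(0)-\mathbb EF(s)\le\frac{5\lambda}{2\alpha}\sum_j\frac{\beta^2}{\ell_j^2}(2\ell_j)^{3/2}\sqrt{K\ell_j}\,|U|\le\frac{8\lambda\beta^2K^{3/2}}{\alpha}|U|\le\lambda|U|.\tag{3}$$

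The tilts before level $j$ total less than $r_j/3$ in absolute value, so each block imposes its own sign. By induction, $s_{(u,t)}\ge0$ for $t\ge c(u)$, and $s_{(u,t)}\le0$ for $t<c(u)$. Moreover, $s$ vanishes at positions outside $[t_0-\ell,t_0+\ell)$. Thus the sign condition of Lemma 5 holds for
$$X=\{(u,t)\in B:\ c(u)\le t<t_0+\ell\}.$$

*2. The cut is small.* Let $S$ consist of those of the following sites that lie in $\Lambda$:

- (i) the sites $\partial U\times[t_0-\ell-1,\ t_0+\ell]$;
- (ii) for each $u\in U$, its sites at positions $\min I$, $\max I$, $c(u)$ and $t_0+\ell-1$;
- (iii) for each $y\in R_j\setminus R_{j-1}$, its sites within distance $2\ell_j$ of $c_{j-1}(y)$.

Part (iii) has at most $5|U|/K$ sites per level, so $|S|\le L|\partial U|+9|U|$.

To see that $S$ cuts off $X$, let $(u,t)\in X$ be adjacent to $(v,t')\notin X$. If $v\notin U$, then (i) applies. If $t'\notin I$ or $t'\ge t_0+\ell$, then (ii) applies. Otherwise $c(u)\le t\le t'+1\le c(v)$, and if $c(u)=c(v)$, then (ii) applies again.

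If $c(u)\ne c(v)$, there is a first level $j$ at which one of $u,v$ enters $R_j$, and $c_{j-1}(u)=c_{j-1}(v)$. Both $c(u)$ and $c(v)$ are within $\sum_{j'\ge j}\ell_{j'}\le2\ell_j-1$ of this value. Hence $t$ and $t'$ are within $2\ell_j$ of it, and (iii) applies.

Taking expectations in Lemma 5 and using (3), we obtain
$$\sum_{i\in B}\mathbb E[s_i^+]\,\Delta_i\le\lambda\big(10|U|+L|\partial U|\big).\tag{4}$$

*3. The tilt is large.* Fix $u\in U'$, and ignore for the moment the truncation to $I$. All blocks after level $j$ lie within $\ell_j/3$ of $c_j(u)$, which is an end of the level-$j$ block. So at least $5\ell_j/3$ positions of that block are never tilted again, and at these $|s|\ge2r_j/3$. Summing over $j$ gives $\sum_t|s_{(u,t)}|\ge K\beta$.

Changing $t_0$ translates this profile, and $\mathbb Es_i^+=\mathbb E|s_i|/2$. Therefore $\sum_{t_0}\mathbb Es_i^+\ge K\beta/2$ for each $i\in U'\times I$. At most $|I|+2\ell\le2|I|$ values of $t_0$ give a nonzero tilt. Summing (4) over these values proves the lemma. ∎

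## C Putting Everything Together: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $N<L$, place $\lceil L/N\rceil$ independent copies of the model side by side. This preserves the factorization and both posteriors, and it gives a single interval of length in $[L,2L)$. So we may assume $N\ge L$.

Let $\delta=\sqrt{m\lambda}/(\sigma\alpha^{1/4}K^{1/8})$. We may assume $\delta<1$. Since $\sigma\le1$, Lemma 6 then applies to every tile outside $Q$. By Lemma 2, the sum of $\Delta_i$ over all the sets $U'\times I$ is at most $156\lambda DN/(\sqrt\alpha K^{1/4})$. By Lemma 3 and Cauchy–Schwarz, these sites contribute at most $\sqrt{312}\,\delta<18\delta$ to the average. The remaining sites form a fraction at most $1/L+4/(3K)\le2/K\le2\delta$. ∎

*Proof of Theorem 2.* By Theorem 1, the best rule that labels each $i$ from $x_{B(i)}$ has risk at most $R^*+\epsilon/2$.

(a) Let $p$ be the law of $(z_i,x_{B(i)})$, and let $\hat p$ be its empirical version. Maximizing $\hat p$ instead of $p$ adds at most $\|\hat p-p\|_1$ to the error. Its expectation is at most $\sqrt{mn^{4L^2}/M}\le\epsilon/2$.

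(b) Fix a group and a relative site in its tiles. Index the $M'\ge M$ tiles before the last by $b$. Let $z_b,x_b$ be the variables at that site, and let $y_b$ be the other observations of the tile. For a rule $f(y,a)\in[m]$, define
$$\mathrm{acc}(f)=\frac1{M'}\sum_b\mathbf 1[f(y_b,x_b)=z_b],\qquad \Gamma(f)=\frac1{M'}\sum_b\sum_{z,a}O^\dagger_{z,x_b}O_{a,z}\mathbf 1[f(y_b,a)=z].$$
Rule (b) maximizes $\hat\Gamma$, which is $\Gamma$ with $\hat O$ in place of $O$.

Condition on the hidden states. Since $O^\dagger O=I$, the difference $\Gamma(f)-\mathrm{acc}(f)$ is an average of independent mean-zero terms bounded by $2\sqrt m/\sigma$. There are at most $m^{n^{4L^2}}$ rules, so Hoeffding's maximal inequality gives
$$\mathbb E\max_f|\Gamma(f)-\mathrm{acc}(f)|\le\frac{2\sqrt m}{\sigma}\sqrt{2\lambda n^{4L^2}/M}\le\epsilon/16 .$$

Let $\eta=\|\hat O-O\|\le\sigma/2$, so that $\|\hat O^\dagger\|\le2/\sigma$. The standard bound $\|\hat O^\dagger-O^\dagger\|\le2\max(\|\hat O^\dagger\|,\|O^\dagger\|)^2\eta$, stated in the appendix of [2], gives for every $f$
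$$|\hat\Gamma(f)-\Gamma(f)|\le8\sqrt m\,\eta/\sigma^2+2\sqrt{mn}\,\eta/\sigma\le\epsilon/8 .$$

By stationarity, a single rule is best for all $b$. The chosen rule falls short of it in expected accuracy by at most $2(\epsilon/16+\epsilon/8)$. The last interval costs at most $2L/N\le\epsilon/8$. The total excess risk is at most $\epsilon$.

Both rules use at most $M\cdot\mathrm{poly}(L,m,n)$ operations per site. ∎

## D The Hard Instance

All linear algebra from here on is over $\mathbb F_2$, and asymptotics are as $J\to\infty$. Let $h$ be the power of two in $[100J,200J)$. Put $d_j=2^jh$ and $k=2d_J$. We first define a random linear code, then compute it by a circuit on a tree, and finally hide the circuit inside a THS-HMM.

### D.1 A Code Balanced at Every Scale

Take a complete 4-ary tree with levels $J,\dots,0$, and call its vertices *jobs*. A level-$j$ job $v$ has an input $y_v\in\mathbb F_2^{2d_j}$, uniform coins $f_v\in\mathbb F_2^{d_j}$, and a uniform matrix $A_v\in\mathbb F_2^{4d_j\times3d_j}$. For $j\ge1$, the vector $A_v(y_v,f_v)$ lists the inputs of its four children. For $j=0$, it lists $4h$ bits called *targets*. There are $4^{J+1}h$ targets in all.

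The input of the top job is $y=A_{\rm top}w$, where $w\in\mathbb F_2^{2k}$ is a uniform *key*. There are also $128k$ *checks*, which are the entries of $A_{\rm chk}w$ with independent noise added. All matrices are independent and uniform. Let $f$ collect the coins of all jobs.

**Lemma 7.** *Let $\mathcal V$ contain each target independently with probability $1/2$, independently of the matrices. With probability $1-o(1)$, the linear map from $(y,f)$ to the targets in $\mathcal V$ is onto, and it is one-to-one in $f$ for fixed $y$. The same holds if one fixed target is added to $\mathcal V$.*

*Proof.* Let $N_v$ count the targets of $\mathcal V$ below a level-$j$ job $v$. By Hoeffding's inequality, $|N_v-2\cdot4^jh|\le d_j/4$ except with probability $2e^{-h/32}$. By a union bound we may assume that all deviations are at most $d_j/2$, even after a target is added. The number of coins at or below $v$ is $k_j=2\cdot4^jh-d_j$, since $k_0=h$ and $k_j=4k_{j-1}+d_j$.

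We prove both properties for every job, working upward. Suppose they hold for the children $c$ of $v$. Let $Z_c$ be the quotient of $\mathbb F_2^{N_c}$ by the image of the coins at or below $c$. It has dimension $N_c-k_{j-1}$, and $y_c$ maps onto it. Since $A_v$ is independent of the lower matrices, the induced map from $(y_v,f_v)$ to $\bigoplus_cZ_c$ is a uniform matrix. It has $3d_j$ columns, and its number of rows is
$$N_v-4k_{j-1}\in[3d_j/2,\ 5d_j/2].$$
At level 0, the same is true of the rows of $A_v$ indexed by $\mathcal V$.

A uniform $a\times b$ matrix fails to have full rank with probability at most $2^{-|a-b|}$. So, except with probability $2\cdot2^{-h/2}$, our matrix is onto and is one-to-one on $f_v$. The first fact gives surjectivity for $v$. For injectivity, suppose $y_v$ and the targets in $\mathcal V$ below $v$ vanish. Then $f_v=0$, so all $y_c=0$, so all lower coins vanish. A union bound over the at most $2\cdot4^J$ jobs completes the proof. ∎

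### D.2 A Circuit on a Tree

The circuit is a tree of *rows*, organized into paths called *units*. The first row of a unit is a child of the last row of its parent unit. Let $P_j=2^{12}d_j$.

| Unit | Rows | Period | Child units |
|---|---|---|---|
| key | $2k$ coin rows | $P_J$ | level $J$, check |
| check | $128k$ display rows | $P_J$ | none |
| level $j$ | $2d_j$ input rows, $d_j$ coin rows | $P_j$ | two of level $j-1$; one target unit if $j=0$ |
| target | $4h$ display rows | $P_0$ | none |

The circuit runs for steps $0,\dots,2P_J-1$. The key unit has offset 0. If a unit has offset $o$ and period $P$, its first and second children have offsets $o+P/16$ and $o+P/8$. Its row number $l=0,1,\dots$ *fires* at the steps $o+l+aP$ for $0\le a<P_J/P$. A unit has at most $P/16$ rows, and $o+l<P_J/2$ always holds.

At each step, a row draws a uniform *coefficient* $\gamma\in\mathbb F_2$ and evaluates three *gates*:
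$$\mathit{in}=\mathit{in}^\uparrow,\qquad \mathit{out}=\mathit{out}^\uparrow+\gamma\,\mathit{reg}^-,\qquad \mathit{reg}=\mathit{reg}^- .$$
Here $\mathit{reg}^-$ is the row's register at the previous step, initially 0. The values $\mathit{in}^\uparrow,\mathit{out}^\uparrow$ are those of the parent row at the same step. In the first row of a unit, $\mathit{in}^\uparrow$ is instead the parent row's $\mathit{out}$, and $\mathit{out}^\uparrow=0$. An idle row above the key unit has all values 0.

When an input row fires, it sets $\mathit{reg}=\mathit{in}^\uparrow$ instead. When a coin row fires, it sets $\mathit{reg}$ to a fresh uniform bit. A display row has a fourth, *display* gate. This gate is 0 except when the row fires. It then equals $\mathit{in}^\uparrow$, plus noise in the check unit.

Each round of firings loads one job. The child units read at distinct steps, after this loading ends and before the next begins. Each bit they read is the inner product of the loaded vector with fresh coefficients. For $j\ge1$, a level-$j$ job feeds two rounds of each of two units. The circuit therefore computes the code of Section D.1, and it displays the targets and checks.

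### D.3 Masking

Replace each row by a path of $h$ nodes, and each step by $h$ positions. A row at one step becomes an $h\times h$ *square* of sites. We draw positions from left to right, with descendants below.

**Wires.** Each gate has its own one-bit *wires* along the edges of the square grid, directed right and down. A register gate has $h$ output wires on the right side. The gates $\mathit{in}$ and $\mathit{out}$ have $h$ output wires on the bottom. A display gate has one output wire, at the bottom right corner. This wire leads to an extra leaf attached to the last node of the row. The state of the leaf is that bit at the corner's position, and 0 elsewhere.

The output wires of the gates being summed enter on the top or left side. A gate that draws a fresh bit has an independent uniform *seed* at each top site. A firing check gate has an independent Bernoulli$(1/(4h))$ seed at each top site.

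For each gate, every site has at least one outgoing wire. It chooses its outgoing wires uniformly, subject to
$$\text{sum of outgoing wires}=\text{sum of incoming wires}+\text{seed (if any)}.\tag{5}$$
Summing (5) over the square shows that the output wires add up to the value of the gate. The noise in a check is the sum of its seeds, so its rate is at most $1/4$.

**Control.** The sequence length is $N=2P_Jh$, a power of two with $\log_2N\le h$. A counter modulo $N$ can run on a path, with each node holding one bit and passing the carry down. The same nodes can test whether prescribed bits have prescribed values.

For row $l$ of a unit with offset $o$, run such a counter on the nodes of the parent row, starting from $-h(o+l)$. The conditions "first column", "last column" and "firing" are all tests of this kind. Their flags are copied down through the row. The coefficient $\gamma$ is drawn at the top left site and copied through the square.

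The state of a site lists its control bits and the wires that touch it. It is generated from the previous state of the same node and the current state of the parent, by a rule that does not depend on the position. We thus have a THS-HMM with an absolute constant number $m$ of states. It has $D=\Theta(hJd_J)$ nodes. The leaf sites that display targets therefore form a fraction
$$4^{J+1}h/(DN)=\Theta(J^{-4})\tag{6}$$
of all sites.

**Emissions.** An ordinary node shows its state with probability $p=2^{-12}$ and otherwise emits a blank. Call a site *leaked* if it shows its state, and *hidden* otherwise.

We use planar duality for site percolation. If the boundary of a square is divided into four arcs, then either a hidden nearest-neighbor path joins the first and third arcs, or a leaked $*$-path joins the second and fourth. A $*$-path may also take diagonal steps.

Call a display gate *visible* if its leaf site is leaked, or if no hidden path in the square joins the bottom right corner to the top side. Let $\rho$ be the probability of the second event. That event requires a leaked $*$-path from the right side to the left or bottom side. If the path starts $a$ sites above the corner, it has at least $a+1$ sites. So $\rho\le\sum_{a\ge0}8^ap^{a+1}<1/4$.

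Let the extra leaves show their states with probability $p'\in[1/3,1/2]$, chosen so that $(1-\rho)(1-p')=1/2$. Display gates are then visible independently with probability exactly $1/2$. Assumptions 1 and 2 hold with $n=m+1$, $\sigma=2^{-12}$ and $\alpha=1/2$. Computing $\rho$ by enumeration, we can write down the model in time $2^{O(J^2)}$.

**Lemma 8 (Masking).** *With probability $1-o(1)$, the set of leaked sites has the following properties. Each square has a connected set of hidden sites, its core, which contains at least $h/2$ top sites. Moreover:*

1. *The observations determine the leaked set, the coefficients, and the values of the visible display gates.*
2. *Fix the coefficients. Suppose two assignments of the seeds agree outside the cores and give the same values to all visible display gates. Then they induce the same conditional law of the observations.*

*Property 2 also holds for every subset of the leaked set, with visibility defined by that subset.*

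*Proof.* Reflect the at most two squares directly below a given square onto it. Call a site blocked if it or one of its images is leaked. Sites are blocked independently, each with probability at most $3p$. The probability that some self-avoiding $*$-path of $h$ sites starting on the left side has at least $h/2$ blocked sites is at most
$$h\,8^h2^h(3p)^{h/2}\le h2^{-h}.$$
If there is no such path, duality and Menger's theorem give $h/2$ disjoint unblocked top-to-bottom crossings. In the same way, after reflecting the next square on the right onto the given one, there is an unblocked left-to-right crossing except with probability $h2^{-h}$. A square contains no leaked site with probability $(1-p)^{h^2}$. There are $O(J^34^J)$ squares, so with probability $1-o(1)$ none of these failures occurs.

Horizontal and vertical crossings intersect. All hidden crossings of a square therefore lie in one hidden cluster, which we take as its core. By the reflections, each non-display gate has an output wire all of whose ends lie in cores. Call this wire its *port*. For an invisible display gate, the corner lies in the core and the leaf site is hidden, so its single output wire serves as a port.

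For property 1, the leaked sites are those that are not blank, and any leaked site of a square shows its coefficient. A visible display value is shown directly if the leaf site or the corner is leaked. Otherwise, sum (5) over the hidden cluster of the corner. This cluster avoids the top side, where all inputs and seeds enter. The value is therefore a sum of wires that touch leaked sites.

For property 2, note that given the seeds, the wires are uniform on the set of solutions of (5). Flip the port of every gate whose value differs between the two assignments. For any one gate, the changed seeds, flipped inputs and flipped output are even in number, and they all occur at core sites. Pair them up, and flip that gate's wires along a path in the core joining each pair. This fixed set of flips maps the solutions for one assignment bijectively to the solutions for the other. It changes no leaked state.

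The crossings remain hidden when fewer sites leak, which gives the last claim. ∎

## E Putting Everything Together: Proof of Theorem 3

Let $\epsilon_J=\Theta(J^{-4})$ be one eighth of the fraction in (6).

*1. An $\epsilon_J$-optimal decoder recovers most targets.* By Lemma 8, the observations give the matrices and the visible checks and targets with probability $1-o(1)$. Choose the key that agrees with the most visible checks.

Fix a wrong key. Each check is visible and distinguishes it from the true key with probability $1/4$. Such a check favors the wrong key with probability at most $1/4$. By the Chernoff bound, the wrong key does at least as well as the true key with probability at most
$$\big(3/4+\sqrt3/8\big)^{128k}<0.97^{128k}=o(4^{-k}).$$
So $w$, and hence $y$, is recovered with probability $1-o(1)$. By Lemma 7, the visible targets then determine $f$, and hence all targets.

Posterior decoding thus errs on each target with probability $o(1)$. No decoder beats it at any site. An $\epsilon_J$-optimal decoder therefore errs on a uniformly random target with probability at most $1/8+o(1)$.

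*2. Proof of (a).* Fix a target, and a set of at most $k/2$ sites that its label may use. Treat all other sites as hidden. At most $k/2$ checks are then visible. Their rows of $A_{\rm chk}$, together with the rows of $A_{\rm top}$, are linearly independent with probability $1-o(1)$.

The target is invisible with probability at least $1/2$. In that case, except on an event of probability $o(1)$, Lemma 7 gives a change of $(y,f)$ that flips this target and no visible target. The change in $y$ comes from a change in $w$ that preserves the visible checks. Realize these changes by flipping core seeds of coin gates, which preserves the law of the seeds. By Lemma 8, the target is uniform given the available observations.

The error on each target is therefore at least $1/4-o(1)$, so by step 1 the decoder is not $\epsilon_J$-optimal. Given $\epsilon$, take the largest $J$ with $\epsilon_J\ge\epsilon$. Then $k/2\ge\exp(c\epsilon^{-1/4})$.

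*3. The reduction for (b).* We are given an LPN challenge $(A,b)$. Sample the leaked set, and give up if the crossings in Lemma 8 do not exist. Sample all coefficients other than $A_{\rm chk}$. Choose a $2k\times k$ matrix $Z$ of rank $k$ with $A_{\rm top}Z=0$. Sample $A_{\rm chk}$ uniformly subject to $A_{\rm chk}Z=A$. Since $A$ is uniform, the coefficients have their correct joint law.

Sample all seeds as in the model, except the core seeds of the checks. In the model, the core seeds of check $l$ sum to a Bernoulli variable of known rate $\eta_l$, where
$$1/10<\tfrac12(1-e^{-1/4})\le\eta_l\le1/4.$$
Draw an independent bit $e'_l$ whose sum with a Bernoulli$(1/10)$ bit has rate $\eta_l$. Set one designated core seed of the check to $b_l+e'_l$, and set its other core seeds to 0.

Now sample the wires, and run the decoder on the resulting observations with $\epsilon=\epsilon_J$. Accept if it labels a uniformly random target correctly.

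*4. The case $b=A\theta+e$.* Define a second assignment of seeds as follows. Flip core seeds so that the key becomes $w+Z\theta$. Redraw the core seeds of check $l$ from their true law, conditioned on having sum $e_l+e'_l$.

Given the coefficients and the leaked set, this assignment has exactly the law prescribed by the model. It agrees with the simulated assignment outside the cores. It gives the same targets because $A_{\rm top}Z=0$, and the same checks because $A_{\rm chk}Z=A$. By Lemma 8, the simulated observations and targets have the joint law of the model, up to $o(1)$ in total variation. By step 1, we accept with probability at least $7/8-o(1)$.

*5. The case of uniform $b$.* The designated seeds are now independent uniform bits. Suppose the chosen target is invisible, which has probability $1/2$. Except on an event of probability $o(1)$, the matrix $A_{\rm top}$ is onto and Lemma 7 applies. Then some flip of core coin seeds changes this target and no visible target. Flip designated seeds as needed to keep all checks unchanged.

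The combined flip preserves the law of the seeds. By Lemma 8, the target is uniform given the observations. So we accept with probability at most $3/4+o(1)$.

The advantage of the test is $1/8-o(1)$. Since $DN=2^{O(J)}$ and $\epsilon_J^{-1/4}=\Theta(J)=\Theta(\log k)$, the reduction and the decoder together take time $\exp(k^{o(1)})$. This contradicts Assumption 3. ∎

*Proof of Corollary 1.* For the first claim, apply Theorem 2(a) with $\epsilon=C(\log\log DN)^{-1/8}$, where the constant $C$ is large enough that $M\le DN$ for large $DN$.

For the second claim, attach $\lceil2^{k^{c_0/2}}\rceil$ independent copies of the hard instance to a new root. Then $\log\log DN=\Theta(J)$, and the targets still form a $\Theta(J^{-4})$ fraction of the sites. Run the reduction in a uniformly chosen copy, and sample the other copies from the model. A polynomial-time decoder with excess risk $o(J^{-4})$ would give advantage $1/4-o(1)$ in time $2^{O(k^{c_0/2})}$, contradicting Assumption 3. ∎
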